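# Exponentially persistent disagreement among contrarian agents on undirected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed connected undirected network, the standard averaging dynamics approach consensus in polynomial time. We show that this fails for the contrarian agents introduced by Sikder, who move towards a neighbour chosen with probability proportional to their disagreement. We consider scalar states and one-at-a-time random updates, and allow any power $\theta>0$ of the disagreement. For each fixed $\theta$ and each fixed step size in $(0,1)$, we construct connected undirected graphs on $N$ agents on which approximate consensus takes time $e^{\Omega(N)}$. Their degrees are bounded by a (large) constant. Suitable graphs show this behaviour even from independent uniform initial states, with probability arbitrarily close to one. We also prove a matching bound $e^{O(N)}$ on the expected time for every connected undirected graph. For uniform neighbour choice ($\theta=0$) the time is polynomial. The construction is a subnetwork of ordinary agents that behaves like a stubborn agent for an exponentially long time.

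## 1 Introduction

Models in which agents repeatedly move towards their neighbours usually predict consensus, while the populations they describe usually go on disagreeing. Sikder [1] asks what must be added to such a model to obtain lasting variation, and argues that strongly connected interactions require private signals. The first illustration in [1] is a population of *contrarian* agents. Each prefers to listen to the neighbours most different from itself, and moves towards whichever one it picks. These agents have no private signals, and [1] concludes that they reach consensus.

That conclusion comes with no rate. It is also deduced from a general statement, Theorem 1 of [1], which needs further hypotheses, as Moreau's three-agent example shows [2, Section 6.1]. We ask how far the conclusion can be strengthened. This matters for the modelling argument, since a consensus that arrives after exponentially many updates places little restriction on what can be observed.

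Existing results suggest that consensus should be fast when the network is undirected. Elboim, Peres and Peretz [3] prove that asynchronous DeGroot dynamics take polynomial time on every connected undirected graph. They also show that the time is polylogarithmic when degrees are bounded and the initial states are independent and identically distributed. Amir, Nazarov and Peres [4] obtain sharp polynomial bounds for nonlinear $\ell^p$-energy minimisation, for all $1<p\le\infty$ (see also [5]). A preference for dissimilar neighbours has even been used to accelerate gossip algorithms [6, 7]. There, both partners move and the mean is conserved.

The closest exponential lower bounds that we know of for such averaging models use other kinds of network. One uses a directed graph [3]. Another uses a prescribed sequence of undirected graphs with large, changing degrees. It is due to Cao, Spielman and Morse, and is proved in [8] by a construction related to [9].

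We make three contributions. Firstly, we show that the worst-case consensus time of contrarian agents on fixed undirected graphs is $e^{\Theta(N)}$, and that bounded degrees suffice for the lower bound. Secondly, we show this for every positive power of the disagreement, so the worst case changes from polynomial to exponential as soon as the power leaves zero. Thirdly, we show that the slowdown survives random initial states, and that it can approximately preserve any prescribed distribution of states in $[0,1]$.

As in the directed examples, the idea is to make influence flow from two ends of the network towards the middle. The difficulty is to create a direction of flow using only reciprocal edges and a symmetric distance. We use a periodic asymmetric graph that rectifies the fluctuations of the process, in the spirit of a Brownian ratchet [10].

Section 2 gives the model and the construction, Section 3 the main results, and Section 4 some applications. The proofs of the theorems and corollaries are in the Appendix.

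## 2 Model and Definitions

Let $\mathcal G$ be a connected, simple, undirected graph on $N\ge2$ agents, each with a state $x_i\in\mathbb R$. We write $j\sim i$ for adjacency. Fix $\gamma\in(0,1)$ and $\theta>0$.

**Definition 1** (Contrarian dynamics). Each agent has an independent Poisson clock of rate one. When the clock of $i$ rings, it picks a neighbour $j$ with probability
$$p_{ij}=\frac{|x_j-x_i|^\theta}{\sum_{l\sim i}|x_l-x_i|^\theta},$$
and replaces its state by $\gamma x_i+(1-\gamma)x_j$. If the denominator is zero, its state is unchanged.

For $\theta=1$ this is the scalar model of [1, Section 4.1], with one uniformly random agent updating at each step. A unit of time contains $N$ steps on average.

**Definition 2** (Consensus time). Let $\operatorname{osc}x=\max_i x_i-\min_i x_i$. The $\varepsilon$-consensus time is
$$T_\varepsilon=\inf\{t\ge0:\operatorname{osc}x(t)\le\varepsilon\}.$$

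Every update is a convex combination, so $\operatorname{osc}x(t)$ never increases.

### 2.1 Chains

**Definition 3** (Chain). The chain with parameter $m$ and length $n$ has *hubs* $h_0,\dots,h_n$. For each $1\le k\le n$ it also has:

- a set $Q_k$ of $m^2$ agents, such that $Q_k\cup\{h_{k-1}\}$ is a clique;
- a set $R_k$ of $m^3$ *relays*. Each relay has exactly two neighbours, the hub $h_k$ and a parent in $Q_k$. Each member of $Q_k$ is the parent of $m$ relays.

There are no other edges. *Cell $k$* is $Q_k\cup R_k\cup\{h_k\}$, and cell $0$ is $\{h_0\}$. The chain is *attached* in $\mathcal G$ if it is an induced subgraph and no agent of the chain except $h_n$ has a neighbour outside it.

The order of the parts is
$$h_0\;-\;Q_1\;-\;R_1\;-\;h_1\;-\;Q_2\;-\;R_2\;-\;h_2\;-\;\cdots\;-\;h_n .$$
All degrees within the chain are at most $m^3+m^2$, whatever its length.

**Definition 4** (Envelope). Let $y_k(t)$ be the largest state at time $t$ in cells $0,\dots,k$.

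The envelope $y_k$ can increase only when $h_k$ updates. For $k<n$, an increase requires $h_k$ to pick a member of $Q_{k+1}$.

## 3 Consensus and its time scale

Our main result determines the worst-case consensus time up to the constant in the exponent.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\theta>0$. There are positive constants $c,C,\Delta$, depending only on $\gamma$ and $\theta$, such that the following hold.*

*(a) For every connected undirected graph on $N$ agents, every $x(0)\in[0,1]^N$ and every $\varepsilon\in(0,1)$,*
$$\mathbb E\,T_\varepsilon\le e^{CN}\log(2/\varepsilon).$$
*In particular, the states converge to consensus almost surely.*

*(b) For every sufficiently large $N$ there are a connected undirected graph on $N$ agents, of maximum degree at most $\Delta$, and an initial state in $\{0,1\}^N$ for which*
$$\mathbb P\left[\operatorname{osc}x(e^{cN})\ge1-e^{-cN}\right]\ge1-e^{-cN}.$$

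The lower bound also applies to states in $\mathbb R^d$ with any norm, by starting all agents on a line.

Part (b) follows from a property of a single chain. Its far end is almost unaffected by the rest of the network.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\theta>0$. There are an integer $m$ and constants $\lambda,C>0$, depending only on $\gamma$ and $\theta$, with the following property. Suppose a chain with parameter $m$ and length $n$ is attached in $\mathcal G$, and $x(0)\in[0,1]^N$. Then for $0\le k\le L\le n$ and $t\ge0$,*
$$\mathbb E\big(y_k(t)-y_L(0)\big)_+\le C\left(e^{-\lambda(L-k)}+t\,e^{-\lambda n}\right).$$

Replacing $x$ by $1-x$ gives the corresponding bound for minima. If a chain starts at a common value, its early cells therefore remain close to that value for a time exponential in $n$. Over this period they play the role of the ghost nodes that represent private signals in [1].

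### 3.1 Why influence travels in one direction

The following informal account is a guide to the proof.

A clique of contrarians amplifies discrepancies. If its members nearly agree and one agent differs, they choose that agent disproportionately often. Those who choose it become attractive in turn. A discrepancy at $h_{k-1}$ thus spreads through $Q_k$ and into $R_k$, losing only an arbitrarily small power of $m$.

This has two consequences. The first is that a lower value at $h_{k-1}$ pulls down the maximum of cell $k$, at a rate no worse than a small negative power of $m$.

The second is that disagreement to the left of $h_k$ keeps its $m^3$ relays dispersed. They then absorb almost all of its attention, and it rarely listens to its $m^2$ neighbours on the right. The rate of these rare events is polynomially smaller than the rate of the restoring pull. Each cell therefore favours influence from the left, and the advantage compounds along the chain.

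## 4 Examples and Applications

Fix $m$ and $\lambda$ as in Theorem 2. Let $\mathcal G(q,n)$ consist of $q$ chains of length $n$, with their last hubs joined in a path. Its maximum degree is at most $\Delta=m^3+m^2$.

### 4.1 Random initial states

For DeGroot dynamics on undirected graphs of bounded degree, independent uniform initial states give consensus in polylogarithmic time [3]. For contrarian agents the time can still be exponential.

**Corollary 1.** *For each $\varepsilon\in(0,1)$ there is $c=c(\gamma,\theta,\varepsilon)>0$ such that the following holds for all sufficiently large $N$. On some connected undirected graph with $N$ agents and maximum degree at most $\Delta$, independent uniform initial states in $[0,1]$ give*
$$\mathbb P\left[T_{1-\varepsilon}>e^{cN}\right]\ge1-\varepsilon.$$

### 4.2 Rich distributions without private signals

**Corollary 2.** *Let $u_1,\dots,u_q\in[0,1]$, and start every agent in the $p$-th chain of $\mathcal G(q,n)$ at $u_p$. Then, for some $C=C(\gamma,\theta)$ and every $t\le e^{\lambda n/2}$,*
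$$\frac1N\sum_i\mathbb E\,|x_i(t)-x_i(0)|\le\frac Cn .$$

Taking the $u_p$ to be quantiles of a target distribution, we can approximately preserve that distribution over this whole period. The steady state is still a consensus, so it is not heterogeneous in the sense of [1]. For fixed $q$, however, the steady state does not describe the population at any time polynomial in $N$.

### 4.3 Removing the preference or the randomness

The slowdown needs both the preference for disagreement and the random fluctuations. Let $x(0)\in[0,1]^N$ on any connected undirected graph with edge set $\mathcal E$.

First suppose neighbours are chosen uniformly ($\theta=0$). The usual degree-weighted square $\sum_i\deg(i)(x_i-\frac12)^2$ (compare [8]) is at most $|\mathcal E|/2$. Its drift is
$$-2\gamma(1-\gamma)\sum_{ij\in\mathcal E}(x_i-x_j)^2\le-\frac{2\gamma(1-\gamma)}N(\operatorname{osc}x)^2.$$
Optional stopping gives $\mathbb E\,T_\varepsilon\le N|\mathcal E|/(4\gamma(1-\gamma)\varepsilon^2)$.

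Next keep $\theta>0$, but replace the random updates by their mean drift. This gives $\dot x_i=(1-\gamma)D_i/S_i$, where
$$D_i=\sum_{j\sim i}|x_j-x_i|^\theta(x_j-x_i),\qquad S_i=\sum_{j\sim i}|x_j-x_i|^\theta,$$
and $0/0=0$. The energy $\Psi=\sum_{ij\in\mathcal E}|x_i-x_j|^{\theta+2}$ equals $-\sum_ix_iD_i$. By Cauchy–Schwarz,
$$\dot\Psi=-(\theta+2)(1-\gamma)\sum_i\frac{D_i^2}{S_i}\le-\frac{1-\gamma}{N^2}\Psi^2.$$
Since $\Psi\ge(\operatorname{osc}x/N)^{\theta+2}$, the consensus time is again polynomial. The mean drift therefore misses the effect in Theorem 1.

## 5 Conclusion

Contrarian agents on a connected undirected network do reach consensus, but no subexponential bound on the time holds in general, even with bounded degrees. An agent that seeks out disagreement can be kept occupied by nearby fluctuations, and then rarely hears from the other side of the network.

Our degree bound is very large and we have not optimised it. We have also treated only one-at-a-time updates. It remains open whether the slowdown occurs on trees, on graphs of maximum degree three, or under synchronous updating.

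## Appendix

### A1: Conventions and a single update

We generate the process from the clocks and from independent uniform variables, one for each ring, which determine the choices. Conditioning on the clocks does not change the law of a choice given the earlier choices. The process is strong Markov and commutes with the maps $x\mapsto sx+u$ for $s\ne0$.

In A2–A5, a chain is attached in $\mathcal G$ and the initial states are arbitrary real numbers. Asymptotic notation refers to $m\to\infty$, and $m$ is always taken sufficiently large. Implied constants depend only on $\gamma$, $\theta$ and a fixed exponent $\eta$. In particular, they do not depend on $n$, on the state, or on the rest of the graph.

An agent is *silent* on an interval if its clock does not ring there. We use two counting facts.

- If each of $M$ successive trials succeeds with conditional probability at least $p$, the number of successes dominates a binomial variable. By Chebyshev's inequality it is at least $Mp/2$, except with probability at most $4/(Mp)$.
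- In particular, if a set $U$ is selected at a stopping time, then at least $e^{-t}|U|/2$ of its members are silent for the next $t$ units of time, except with probability at most $4e^t/|U|$.

Given a reference value $\rho\in\mathbb R$, write
$$z_v=|x_v-\rho|^\theta,\qquad \kappa=\Big(\frac{1-\gamma}2\Big)^\theta .$$
For $a>0$, define
$$F_v(a)=\sum_{j\sim v:\ z_j\ge a}z_j,\qquad W_v(a)=\sum_{j\sim v:\ z_j<a}(z_j+z_v).$$

**Lemma 1.** *Suppose $v$ updates from a state with $z_v<\kappa a$ and $F_v(a)>0$. Then $z_v\ge\kappa a$ after the update with probability at least*
$$\frac{F_v(a)}{F_v(a)+4^\theta W_v(a)}\ \ge\ 1-\frac{2\cdot4^\theta a\deg(v)}{F_v(a)}.$$

*Proof.* If $v$ picks a neighbour $j$ with $z_j\ge a$, its new distance from $\rho$ is at least
$$(1-\gamma)a^{1/\theta}-\gamma\tfrac{1-\gamma}2a^{1/\theta}\ge(\kappa a)^{1/\theta}.$$
Such a neighbour satisfies $|x_j-x_v|\ge|x_j-\rho|/2$, so its selection weight is at least $2^{-\theta}z_j$. Any other neighbour has weight at most $2^\theta(z_j+z_v)$. This proves the first bound. The second follows from $W_v(a)\le2a\deg(v)$. ∎

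### A2: A clique amplifies a discrepancy

**Lemma 2.** *Fix $\eta\in(0,1/10]$ and put $\delta=m^{-\eta}$. Let $1\le k\le n$, let $\rho$ be arbitrary, and suppose $z_{h_{k-1}}(0)\ge a>0$. With probability $1-O(\delta)$, at time $1$ at least $\delta^3m^2$ members of $Q_k$ and at least $\delta^3m^3$ members of $R_k$ have $z\ge\delta^3a$.*

*Proof.* Rescale so that $a=1$. Let $\sigma$ be the first time at which at least $\delta^2m^2$ members of $Q_k$ have $z\ge\delta^2$. We first show that $\sigma\le1/2$ with probability $1-O(\delta)$.

Put $J=\lceil4/\eta\rceil$ and $n_j=\min(\delta^{-j/2},\delta^2m^2)$. Let $U_0=\{h_{k-1}\}$, and $U_j=Q_k$ for $j\ge1$. Let $E_j$ be the event that either $\sigma\le j\delta$, or at least $n_j$ members of $U_j$ have $z\ge\kappa^j$ at time $j\delta$. The event $E_0$ holds by assumption.

For $j<J$, condition on a history up to time $j\delta$ in which $E_j$ holds and $\sigma>j\delta$. Let $B$ be the set of members of $U_j$ with $z\ge\kappa^j$. With probability $1-O(\delta)$, the clocks on $(j\delta,(j+1)\delta]$ have two properties:

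- At least half of $B$ is silent. This follows from Markov's inequality.
- At least $\delta m^2/8$ members of $Q_k$ start the interval with $z<\delta^2$ and ring exactly once. Indeed, there are at least $m^2/2$ candidates, each ringing exactly once with probability $\delta e^{-\delta}$.

Condition on such clocks, and regard each ring in the second property as a trial. A trial by $v$ succeeds if it leaves $z_v\ge\kappa^{j+1}$, or if it occurs strictly after $\sigma$.

Just before a trial that is not after $\sigma$, we have $z_v<\delta^2<\kappa^{j+1}$. The agent $v$ is adjacent to all of $B$, and at most $\delta^2m^2+m+1$ of its neighbours have $z\ge\delta^2$. Hence
$$F_v(\kappa^j)\ge\tfrac12\kappa^jn_j,\qquad W_v(\kappa^j)\le\delta^2m^2+m+1+2\delta^2(m^2+m)\le4\delta^2m^2.$$
By Lemma 1 and $n_j\le\delta^2m^2$, each trial succeeds with conditional probability $\Omega(n_j/(\delta^2m^2))$. With probability $1-O(\delta)$ there are therefore $\Omega(n_j/\delta)$ successes, which is more than $n_{j+1}$. This implies $E_{j+1}$.

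Thus $\mathbb P[E_J]=1-O(\delta)$. Since $n_J=\delta^2m^2$ and $\kappa^J\ge\delta^2$, the event $E_J$ implies $\sigma\le J\delta\le1/2$.

Now condition on a history up to $\sigma\le1/2$. With probability $1-O(\delta)$, there are $\Omega(\delta^2m^2)$ members of $Q_k$ that have $z\ge\delta^2$ and are silent on $(\sigma,1]$. This proves the assertion about $Q_k$.

These agents have $\Omega(\delta^2m^3)$ relays. Call such a relay *ready* in either of two cases:

- it has $z\ge\kappa\delta^2$ at time $\sigma$ and is silent on $(\sigma,1]$;
- it has $z<\kappa\delta^2$ at time $\sigma$ and rings exactly once on $(\sigma,1]$.

The relays are ready independently, each with probability at least $1/4$. Given the clocks, a ready relay of the second kind updates with $F_v(\delta^2)\ge\delta^2$ and $W_v(\delta^2)\le2\delta^2$. By Lemma 1 it reaches $z\ge\kappa\delta^2$ with conditional probability bounded away from zero. With probability $1-O(\delta)$, we obtain $\Omega(\delta^2m^3)$ relays with $z\ge\kappa\delta^2$ at time $1$, which suffices. ∎

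### A3: Dispersed relays distract their hub

Set
$$r=\lceil2/\gamma\rceil,\qquad\eta_0=\frac1{20r},\qquad\ell=\lceil\eta_0\log m\rceil,\qquad t_0=r(\ell+1).$$
The total selection weight that $h_k$ gives to its relays is
$$\Sigma_k(t)=\sum_{v\in R_k}|x_v(t)-x_{h_k}(t)|^\theta .$$

**Lemma 3.** *For $r\le k\le n$ and every initial state,*
$$\mathbb P\left[x_{h_k}(t_0)\ge x_{h_{k-r}}(0)+1\ \text{ and }\ \Sigma_k(t_0)<m^{5/2}\right]=O(m^{-\eta_0}).$$

*Proof.* Put $\delta=m^{-\eta_0}$, so that $e^{-\ell}=\Theta(\delta)$ and $e^{-t_0}=\Theta(\delta^r)$. Translate so that $x_{h_{k-r}}(0)=0$. Take $\rho$ to be a median of the initial states in $R_k$.

With probability $1-O(\delta)$, the relays of $R_k$ that are silent on $(0,t_0]$ include $\Omega(\delta^rm^3)$ with state at most $\rho$, and as many with state at least $\rho$. Wherever $h_k$ lies, it follows that
$$\Sigma_k(t_0)\ge\Omega(\delta^rm^3)\,z_{h_k}(t_0).\tag{1}$$
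If $\rho<1/2$, then $x_{h_k}(t_0)\ge1$ implies $z_{h_k}(t_0)\ge2^{-\theta}$, and (1) proves the lemma. We may therefore assume $\rho\ge1/2$, which gives $z_{h_{k-r}}(0)\ge\delta$.

We next pass this discrepancy from hub to hub. Suppose $1\le j<n$ and $z_{h_{j-1}}(T)\ge a$ at a stopping time $T$. By Lemma 2, with probability $1-O(\delta)$, there are $\Omega(\delta^4m^3)$ members of $R_j$ that have $z\ge\delta^3a$ and are silent on $(T+1,T+1+\ell]$. With probability $1-O(\delta)$, the hub $h_j$ rings in this interval. At its first such ring,
$$F_{h_j}(\delta^8a)=\Omega(\delta^7am^3),\qquad\deg(h_j)\le2m^3.$$
By Lemma 1, with probability $1-O(\delta)$ we have $z_{h_j}\ge\kappa\delta^8a$ just before or just after that ring. So, with probability $1-O(\delta)$, we have $z_{h_j}\ge\delta^9a$ at a stopping time no later than $T+\ell+1$.

Applying this $r-1$ times gives $z_{h_{k-1}}\ge\delta^{9r-8}$ at a stopping time no later than $(r-1)(\ell+1)$. Apply Lemma 2 once more, and keep the relays that are then silent until $t_0$. With total probability $1-O(\delta)$, at time $t_0$ there are $\Omega(\delta^{r+3}m^3)$ members of $R_k$ with
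$$z\ge a_*:=\delta^{9r-5}.$$

If $z_{h_k}(t_0)\le2^{-\theta}a_*$, each of them contributes at least $2^{-\theta}a_*$ to $\Sigma_k(t_0)$. Otherwise we use (1). In both cases $\Sigma_k(t_0)=\Omega(\delta^{10r-2}m^3)$, which exceeds $\delta^{10r}m^3=m^{5/2}$. ∎

For $r\le k<n$, call an update of $h_k$ at a time $t>t_0$ a *leak* if it picks some $v\in Q_{k+1}$ with
$$|x_v(t-)-x_{h_k}(t-)|\le r\qquad\text{and}\qquad x_{h_k}(t-)\ge x_{h_{k-r}}(t-t_0)+1 .$$
The conditional rate of leaks is at most $1$, and is zero unless the second inequality holds. It is at most $r^\theta m^{-1/2}$ when $\Sigma_k(t-)\ge m^{5/2}$. Applying Lemma 3 from time $t-t_0$ and integrating over $t$ gives
$$\mathbb E\big[\text{number of leaks at }h_k\text{ during }(t_0,T]\big]=O(Tm^{-\eta_0}).\tag{2}$$

Leaks are defined so that the following holds. Suppose that, for some $b\in\mathbb R$,
$$y_{k+1}(t-)\le k+1+b\qquad\text{and}\qquad y_{k-r}(t-t_0)\le k-r+b.\tag{3}$$
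Then an update of $h_k$ towards $Q_{k+1}$ at time $t$ is either a leak or satisfies
$$x_{h_k}(t)\le\max\{x_{h_k}(t-),\ k+b-1\}.\tag{4}$$

To see this, suppose (4) fails, and write $x=x_{h_k}(t-)$. The chosen neighbour has its state in $(x,k+1+b]$, and $\gamma x+(1-\gamma)(k+1+b)>k+b-1$. Hence
$$x>k+1+b-2/\gamma\ge k-r+b+1,$$
and both inequalities defining a leak hold.

### A4: A cell is pulled towards its predecessor

Put $t_1=3\lceil\log^2m\rceil$.

**Lemma 4.** *Fix $\eta\in(0,1/10]$ and put $\delta=m^{-\eta}$. Let $1\le k<n$ and $\rho\ge y_k(0)$. Let $\mathcal A$ be the event that, throughout $[0,t_1]$:*

- *$y_{k-1}\le\rho-1/2$;*
- *each update of $h_k$ towards $Q_{k+1}$ satisfies $x_{h_k}(t)\le\max\{x_{h_k}(t-),\rho-1/2\}$.*

*Then, for large $m$,*
$$\mathbb P\left[\mathcal A\ \text{ and }\ y_k(t_1)>\rho-\delta^{15/\theta}\right]\le\tfrac12.$$

*Proof.* Give each agent $v$ of cell $k$ a threshold: $a_v=\delta^8$ on $Q_k$, $a_v=\delta^{11}$ on $R_k$, and $a_{h_k}=\delta^{14}$. Call an update of $v$ *bad* if $z_v<\kappa a_v$ both before and after it, although just before it
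$$F_v(a_v)\ge a_v\deg(v)/\delta.\tag{5}$$
By Lemma 1, each update is bad with conditional probability $O(\delta)$.

Let $J=\lceil5/\eta\rceil$. Each of the following events has probability $1-o(1)$. We do not condition on $\mathcal A$ in these estimates.

1. For every integer $0\le i\le t_1-2$ with $z_{h_{k-1}}(i)\ge2^{-\theta}$, at least $\delta^3m^2/(2e)$ members of $Q_k$ have $z\ge2^{-\theta}\delta^3$ throughout $[i+1,i+2]$. By Lemma 2, this fails with probability $O(t_1\delta)$.
2. Every agent of cell $k$ rings at most $2t_1$ times by time $t_1$, and at least $J$ times in each of $(1,t_1/3]$, $(t_1/3,2t_1/3]$ and $(2t_1/3,t_1]$. By Poisson tail bounds, this fails with probability at most $m^3e^{-\Omega(\log^2m)}$.
3. No agent of cell $k$ has $J$ consecutive bad updates among its first $2t_1$ updates. This fails with probability $O(m^3t_1\delta^J)$.

Suppose these three events and $\mathcal A$ hold. Then $y_k\le\rho$ and $z_{h_{k-1}}\ge2^{-\theta}$ throughout $[0,t_1]$. Moreover, any update in cell $k$ replaces $z_v$ by at least $\min(\gamma^\theta z_v,2^{-\theta})$.

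If (5) held before each of the last $J$ updates of $v$, then one of them was not bad, so $z_v\ge\kappa a_v$ just before or just after it. The current value then satisfies
$$z_v\ge\gamma^{\theta J}\kappa a_v\ge\delta a_v .$$
We apply this observation three times.

For $v\in Q_k$, the first event gives $F_v(a_v)=\Omega(\delta^6m^2)$ on $[1,t_1]$, which implies (5). Hence $z_v\ge\delta^9$ on $[t_1/3,t_1]$.

Each relay then has $F_v(a_v)\ge\delta^9$ on $[t_1/3,t_1]$, which implies (5). Hence $z_v\ge\delta^{12}$ on $[2t_1/3,t_1]$.

The hub then has $F_{h_k}(a_{h_k})\ge\delta^{12}m^3$ on $[2t_1/3,t_1]$, which implies (5). Hence $z_{h_k}(t_1)\ge\delta^{15}$.

Every state in cell $k$ is thus at most $\rho-\delta^{15/\theta}$ at time $t_1$. The same holds in earlier cells, because $y_{k-1}\le\rho-1/2$. ∎

### A5: A linear bound on the envelope moves down

**Lemma 5.** *There are positive integers $m,\tau,w$, depending only on $\gamma$ and $\theta$, with $w\ge\max(\tau,1000)$ and the following property. Suppose $w<k<n-w$, $s>0$, $u\in\mathbb R$, and*
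$$y_j(0)\le u+s(j-k)\qquad\text{whenever }|j-k|\le w.$$
*Then $\mathbb P[y_k(\tau)>u-s]\le w^{-12}$.*

*Proof.* By an affine change of states, we may assume that the hypothesis is $y_j(0)\le j$. We must show that $y_k(\tau)\le k-1$ with the stated probability.

**Parameters.** Fix $\eta\in(0,1/10]$ so small that $\omega:=15\eta/\theta\le\eta_0/100$. The decrease in Lemma 4 is then $m^{-\omega}$. Define
$$K=\lceil4m^\omega\rceil,\qquad D=\lceil\log^2m\rceil,\qquad M=2(Dt_0+1),$$
$$\tau=t_0+M(Kt_1+t_0),\qquad w=D(\tau+1).$$
Both $\tau$ and $w$ are $m^{\omega+o(1)}$. For integers $0\le i\le\tau$, let
$$I_i=\{j:|j-k|\le w-Di\}.$$

After an initial period of length $t_0$, divide time into $M$ *rounds*. Each round consists of $K$ *slots* of length $t_1$, followed by a period of length $t_0$. Round $p\in\{0,\dots,M-1\}$ has level $b_p=Dt_0-p/2$.

For $j\in I_0$, at the start of each slot of round $p$, set
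$$\rho=\max\{y_j,\ j+b_p-1/2\}.\tag{6}$$
Say that the slot *fails at $j$* if the event bounded in Lemma 4 occurs in that slot, for cell $j$ and this $\rho$. Given the past, this has probability at most $1/2$.

**A good event.** Consider the following conditions.

- (G1) In each interval $(i,i+1]$ with $0\le i<\tau$, any $D$ consecutive hubs with indices in $I_0$ include a silent one.
- (G2) No hub $h_j$ with $j\in I_0$ and $j\ge r$ has a leak during $(t_0,\tau]$.
- (G3) For each $j\in I_0$ and each round, at least $K/4$ slots do not fail at $j$.

By a union bound, (2) and Hoeffding's inequality, the probability that one of them is violated is
$$O\left(w\tau(1-e^{-1})^D+w\tau m^{-\eta_0}+wMe^{-K/8}\right)\le m^{-98\omega+o(1)}.$$
Fix $m$ large enough that the preceding lemmas apply, this probability is at most $w^{-12}$, $D\ge r$ and $w\ge1000$. From now on assume (G1)–(G3). The rest of the argument is deterministic.

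Say that *level $b$ holds at time $i$*, for an integer $i\ge t_0$, if
$$y_j(t)\le j+b\qquad\text{for all }j\in I_i\text{ and }t\in[i-t_0,i].$$

**The initial level.** Let $j\in I_{i+1}$. By (G1), some hub $h_q$ with $j<q\le j+D$ is silent on $(i,i+1]$. Then $y_j(t)\le y_q(i)\le y_{j+D}(i)$ on $[i,i+1]$. By induction on $i$, level $b_0=Dt_0$ holds at time $t_0$.

**A level persists.** Suppose level $b$ holds at a time $i<\tau$. By (G1), choose $q\in I_i$ with $q>\max I_{i+1}$ such that $h_q$ is silent on $(i,i+1]$. Then $y_q\le q+b$ on $[i,i+1]$.

Now descend through $j=q-1,\dots,\min I_{i+1}$, assuming inductively that $y_{j+1}\le j+1+b$ on $[i,i+1]$. For $t\in(i,i+1]$ we have $t-t_0\in[i-t_0,i]$, and also $j-r\in I_i$. So (3) holds at index $j$. By (G2), every update of $h_j$ towards $Q_{j+1}$ in this interval satisfies (4). Only these updates can increase $y_j$, so $y_j\le j+b$ on $[i,i+1]$.

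Thus level $b$ holds at time $i+1$. We have also shown that (4) holds during $(i,i+1]$ at every index in $I_{i+1}$.

**A round lowers the level.** Suppose level $b_p$ holds at the start of round $p$. Let $i'$ be the end of the round, and let $j\in I_{i'}$. Note that $j-1\in I_{i'-1}$, and that all slots end by time $i'-1$.

By persistence, $y_{j-1}\le j-1+b_p$ during all slots, and (4) holds at $j$ throughout the round with $b=b_p$. Hence the event $\mathcal A$ of Lemma 4 occurs in every slot.

The value (6) starts at most $j+b_p$ and does not increase from slot to slot. Each slot that does not fail lowers it by at least $m^{-\omega}$, or brings it to $j+b_p-1/2$. There are at least $m^\omega$ such slots by (G3). At the end of the slots we therefore have $y_j\le j+b_p-1/2$. By (4), this remains true for the final $t_0$ units of the round. So level $b_p-1/2$ holds at time $i'$.

After $M$ rounds, level $-1$ holds at time $\tau$. Since $k\in I_\tau$, we obtain $y_k(\tau)\le k-1$. ∎

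### A6: Proof of Theorem 2

Fix $m,\tau,w$ from Lemma 5. Constants $C$ now depend only on $\gamma$ and $\theta$, and may change from line to line. Set
$$\lambda=\frac1{2w^2},\qquad\mu=\frac\lambda{4w}.$$
We may assume $L\ge w$, since otherwise the theorem holds by enlarging $C$. Put $y_j\equiv1$ for $j>n$.

The exceptional event in Lemma 5 will occur many times over an exponential period. We use a potential to absorb its effect.

**Finite speed of influence.** We use the standard backward exploration for interacting particle systems [11]. Fix $k\le n$. Going backwards from time $\tau$, wait for a ring of $h_k$, then for one of $h_{k+1}$, and so on. Stop at time $0$, or after finding a ring of $h_n$. The number $X_k$ of rings found is dominated by a Poisson variable of mean $\tau$.

The envelope $y_j$ increases only at rings of $h_j$, and then to at most the preceding value of $y_{j+1}$. Therefore
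$$\sup_{t\le\tau}y_k(t)\le y_{k+X_k}(0),\qquad\mathbb E\,e^{4\lambda X_k}\le e^{8\lambda\tau}\le4.\tag{7}$$

**The potential.** Define the non-decreasing baseline
$$g(t)=\max\Big\{y_L(0),\ \sup_{t'\le t}y_w(t')\Big\},$$
and, for $j,k\ge0$,
$$\xi_j=e^{-\lambda j}(y_j-g)_+,\qquad\hat\xi_k=\max_{j\ge0}e^{-\mu|j-k|}\xi_j,\qquad V=\sum_{k\ge0}\hat\xi_k .$$
We have $\xi_j\le e^{-\lambda j}$ and $\sum_ke^{-\mu|j-k|}\le3/\mu$. Also $g(0)=y_L(0)$, and $\xi_j(0)=0$ for $j\le L$. It follows that $V(0)\le Ce^{-\lambda L}$.

Let $B_k$ be the event that $\xi_k(\tau)>e^{-\lambda/4}\hat\xi_k(0)$. We claim that
$$\mathbb P[B_k]\le w^{-12}\qquad\text{for }k<n-w.\tag{8}$$
If $k\le w$ then $\xi_k\equiv0$. If $\hat\xi_k(0)=0$ then $g(0)=1$, and again $\xi_k\equiv0$.

In the remaining case put $A=e^{\lambda k+\lambda/4}\hat\xi_k(0)>0$. For $|j-k|\le w$,
$$y_j(0)\le g(0)+Ae^{\lambda(j-k)}\le g(0)+A(1+\lambda/2)+A\lambda(j-k).$$
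Here we used $\mu w=\lambda/4$, $\lambda^2w^2=\lambda/2$, and $e^v\le1+v+v^2$ for $|v|\le1$. By Lemma 5, except with probability at most $w^{-12}$,
$$y_k(\tau)\le g(0)+A(1-\lambda/2).$$
Since $g(\tau)\ge g(0)$, this gives $\xi_k(\tau)\le e^{-\lambda/4}\hat\xi_k(0)$ and proves (8).

By (7), we always have $\xi_k(\tau)\le e^{2\lambda X_k}\hat\xi_k(0)$ for $k\le n$. Cauchy–Schwarz and (8) therefore give
$$\mathbb E[\xi_k(\tau)\mathbf 1_{B_k}]\le2w^{-6}\hat\xi_k(0)\qquad\text{for }k<n-w.$$
The triangle inequality gives $e^{-\mu|j-k|}\hat\xi_j\le\hat\xi_k$, and so
$$\hat\xi_k(\tau)\le e^{-\lambda/4}\hat\xi_k(0)+\sum_je^{-\mu|j-k|}\xi_j(\tau)\mathbf 1_{B_j}.$$
Sum over $k$, and use $\xi_j\le e^{-\lambda j}$ for the indices $j\ge n-w$. We obtain
$$\mathbb E\,V(\tau)\le\Big(e^{-\lambda/4}+\frac6{\mu w^6}\Big)V(0)+Ce^{-\lambda n}\le\Big(1-\frac\lambda{10}\Big)V(0)+Ce^{-\lambda n}.$$
The last step uses $e^{-\lambda/4}\le1-\lambda/5$ and $6/(\mu w^6)=96\lambda/w\le\lambda/10$.

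The same argument applies on each interval $[i\tau,(i+1)\tau]$, conditionally on the past. Hence
$$\mathbb E\,V(i\tau)\le C(1-\lambda/10)^ie^{-\lambda L}+Ce^{-\lambda n}.\tag{9}$$

**Returning to the states.** By (7), for each $k\le n$,
$$\mathbb E\sup_{i\tau\le t\le(i+1)\tau}\big(y_k(t)-g(i\tau)\big)_+\le2e^{\lambda k}\,\mathbb E\,V(i\tau).\tag{10}$$
For $k=w$, the left side is $\mathbb E[g((i+1)\tau)-g(i\tau)]$. Summing these increments and using (9) gives
$$\mathbb E[g(i\tau)-y_L(0)]\le C(e^{-\lambda L}+ie^{-\lambda n}).$$
Finally, take $i=\lfloor t/\tau\rfloor$ and add (10). Its right side is at most $Ce^{-\lambda(L-k)}$, by (9) and $L\le n$. This proves the theorem. ∎

### A7: Proof of Theorem 1, Corollary 1 and Corollary 2

*Proof of Theorem 1(a).* Rescale a non-constant state to have minimum $0$ and maximum $1$, and take $\rho=0$. An update then multiplies $z_v$ by at least $\gamma^\theta$.

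Choose a breadth-first spanning tree rooted at an agent $o$ with state $1$. Put $a_o=1$. For an agent $v$ with parent $p$, put
$$a_v=\frac{\gamma^\theta\kappa\,a_p}{4^{\theta+1}\deg(v)}.$$
Suppose $v$ updates while $z_p\ge a_p$, and let $a=a_p/(4^{\theta+1}\deg v)$. If $z_v\ge\kappa a$ beforehand, then $z_v\ge a_v$ afterwards. Otherwise Lemma 1 gives the same conclusion with probability at least $1/2$.

Require every agent at depth $j$ to satisfy three conditions:

- it rings exactly once in $(j-1,j]$, if $j\ge1$;
- it is silent on $(j,j+1]$;
- it rings at most $2N$ times in $(j+1,N]$.

These clock events have joint probability at least $(2e^2)^{-N}$. Given such clocks, with probability at least $2^{-N}$ every agent $v$ of depth $j$ has $z_v(j)\ge a_v$. In that case $z_v(N)\ge\gamma^{2N\theta}a_v$ for every $v$.

Any agent is adjacent to at most three vertices of a shortest path. The degrees along such a path therefore sum to at most $3N$, and their product is at most $e^{3N}$. Thus $a_v\ge e^{-CN}$.

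With probability at least $(4e^2)^{-N}$, all states at time $N$ consequently lie in $[e^{-CN},1]$. By affine invariance and the Markov property, for every $x(0)\in[0,1]^N$,
$$\mathbb E\operatorname{osc}x(iN)\le(1-e^{-CN})^i.$$
Hence $\mathbb P[T_\varepsilon>iN]\le\min\{1,\varepsilon^{-1}(1-e^{-CN})^i\}$. Summing over $i$ and enlarging $C$ gives the bound. The maximum and minimum are monotone and their difference tends to zero almost surely, which gives consensus. ∎

For the lower bounds, fix $q$ and take the largest $n$ for which $\mathcal G(q,n)$ has at most $N$ agents. Add any remaining agents by extending the path that joins the last hubs. All chains remain attached, the maximum degree is at most $\Delta$, and $n=\Theta(N)$.

*Proof of Theorem 1(b).* Take $q=2$. Start the first chain at $0$ and all other agents at $1$. Apply Theorem 2 to the first chain and its reflected version to the second, with $k=0$ and $L=n$. This gives
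$$\mathbb E[1-\operatorname{osc}x(t)]\le2C(1+t)e^{-\lambda n}.$$
At $t=e^{\lambda n/4}$ the right side is at most $e^{-\lambda n/2}$ for large $n$. Markov's inequality with threshold $e^{-\lambda n/4}$ completes the proof. ∎

*Proof of Corollary 1.* Choose $L$ with $Ce^{-\lambda L}\le\varepsilon^2/64$, where $C$ is the constant of Theorem 2. Call a chain *low* if its cells $0,\dots,L$ all start below $\varepsilon/4$, and *high* if they all start above $1-\varepsilon/4$. Each has a positive probability that does not depend on $n$. Choose $q$ so that both a low and a high chain exist with probability at least $1-\varepsilon/2$.

Condition on such an initial state, and fix one chain of each kind. For $k=0$, $t=e^{\lambda n/2}$ and large $n$, the bound in Theorem 2 is at most $\varepsilon^2/32$. By Markov's inequality, the hub $h_0$ of the low chain is below $\varepsilon/2$ at time $t$, except with probability at most $\varepsilon/8$. Likewise, the hub $h_0$ of the high chain is above $1-\varepsilon/2$, except with probability at most $\varepsilon/8$. Thus $\operatorname{osc}x(t)>1-\varepsilon$ with probability at least $1-\varepsilon$. ∎

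*Proof of Corollary 2.* Apply Theorem 2 and its reflected version with $L=n$. For $t\le e^{\lambda n/2}$, an agent $v$ in cell $k$ of chain $p$ satisfies
$$\mathbb E|x_v(t)-u_p|\le2C\big(e^{-\lambda(n-k)}+e^{-\lambda n/2}\big).$$
Each cell contains at most a fraction $1/n$ of its chain. Averaging over cells and chains gives the result. ∎

## References

[1] O. Sikder. Modelling heterogeneous outcomes in multi-agent systems. arXiv:2007.01077, 2020.

[2] L. Moreau. Time-dependent unidirectional communication in multi-agent systems. arXiv:math/0306426, 2003.

[3] D. Elboim, Y. Peres and R. Peretz. The asynchronous DeGroot dynamics. arXiv:2209.05764, 2022.

[4] G. Amir, F. Nazarov and Y. Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411, 2025.

[5] C. Gan. Consensus time for asynchronous $\ell^p$ relaxation: graph dependence. arXiv:2609.03856, 2026.

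[6] D. Üstebay, B. Oreshkin, M. Coates and M. Rabbat. Greedy gossip with eavesdropping. *IEEE Transactions on Signal Processing*, 58(7), 2010.

[7] A. Verma, M. Vasconcelos, U. Mitra and B. Touri. Maximal dissent: a state-dependent way to agree in distributed convex optimization. *IEEE Transactions on Control of Network Systems*, 2023.

[8] A. Olshevsky and J. N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454, 2011.

[9] C. Avin, M. Koucký and Z. Lotker. How to explore a fast-changing world. *Proceedings of ICALP*, 2008.

[10] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

[11] T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.
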